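# Adaptive tests of qualitative hypotheses with non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian errors, testing that a regression function is positive, monotone or convex, against alternatives separated in Euclidean distance, is as hard as estimating the function. We show that this is a property of the error law and not of the hypotheses. We determine the minimax separation rate, up to logarithmic factors, for smooth error densities and for densities with a singularity of index $\gamma\ge1$. The latter include the exponential, Laplace and exponential-power laws. For a constraint of order $k\in\{0,1,2\}$ and Hölder smoothness $s\in[k,k+1]$, testing is polynomially faster than estimation if and only if $(k+1)s(\gamma-2)<1$. The rate is attained by a test that adapts to the smoothness and keeps its level over the whole cone. We also treat errors of unknown scale.

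**Mathematics Subject Classification.** 62G10, 62G20.

**Keywords and phrases:** Adaptive test, positivity, monotonicity, convexity, minimax separation rate, non-Gaussian errors, deconvolution.

## 1. Introduction

Suppose that we observe
$$\mathbf Y=\mathbf f+\boldsymbol\varepsilon, \tag{1}$$
where $\mathbf f\in\mathbb R^n$ is unknown and the $\varepsilon_i$ are i.i.d. with density $p$. The density is known, except in Section 4.2. The null hypothesis is that $\mathbf f$ lies in one of the cones
$$\mathcal C_0=\{\forall i,\ f_i\ge0\},\qquad \mathcal C_1=\{\forall i,\ f_{i+1}\ge f_i\},\qquad \mathcal C_2=\{\forall i,\ f_{i+1}+f_{i-1}\ge 2f_i\}.$$

Under the alternative, $f_i=F(x_i)$ with $x_i=i/n$, and $F$ belongs to the Hölder ball $H_s(L)$ on $[0,1]$. If $r$ is the largest integer smaller than $s$, this means that $F,\dots,F^{(r)}$ are bounded by $L$ and that $|F^{(r)}(x)-F^{(r)}(y)|\le L|x-y|^{s-r}$. When testing $\mathcal C_k$ we always assume that $s>0$ and $k\le s\le k+1$. A version of $F^{(k)}$ then satisfies
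$$|F^{(k)}|\le L,\qquad |F^{(k)}(x)-F^{(k)}(y)|\le 2L|x-y|^{s-k}. \tag{2}$$

Let $d_n$ be the Euclidean distance divided by $\sqrt n$, and fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax separation rate $\rho_n^*$ is the infimum of the $\rho$ for which some test has level $\alpha$ on $\mathcal C_k$ and power at least $1-\beta$ at every $F\in H_s(L)$ with $d_n(\mathbf f,\mathcal C_k)\ge\rho$.

For Gaussian errors, Baraud, Huet and Laurent [2] built an adaptive test of positivity and monotonicity whose separation rate is the estimation rate $n^{-s/(2s+1)}$. They pointed out that linear hypotheses can be tested much faster [1, 12]. By the work of Juditsky and Nemirovski [13], this gap is unavoidable in Gaussian white noise, up to logarithms. The simulations in [2] showed almost no change under two non-Gaussian laws. One may therefore believe that the gap is intrinsic to qualitative hypotheses. We show that it is not, and we compute how it depends on $p$.

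Write $\hat\nu(\omega)=\int e^{\mathrm i\omega\theta}d\nu(\theta)$. We say that $p$ has *index* $\gamma\in[1,\infty)$ if the following two conditions hold.

**Condition (A).** The density $p$ is bounded and $|\hat p(\omega)|^2\ge c(1+|\omega|)^{-\gamma-1}$ for some $c>0$.

**Condition (B).** There are $C,\theta_0>0$ and a sign $\varsigma$, with $\varsigma=-1$ if $k=0$, such that every finite signed measure $\nu$ on $\varsigma[0,\theta_0]$ satisfies
$$\int\frac{(p*\nu)^2}{p}\le C\int|\hat\nu(\omega)|^2(1+|\omega|)^{-\gamma-1}d\omega\qquad(0/0=0).$$

We say that $p$ has index $\infty$ if (B) holds for every finite $\gamma$. The exponential law has index 1, the Laplace law index 3, and the Gaussian law index $\infty$. Set $\bar\gamma=\min(\gamma,2)$ and
$$D_n=n^{1/(\bar\gamma s+1)},\qquad r_n=D_n^{-s},\qquad I_n=D_n\Big(\frac{nr_n^\gamma}{D_n}\Big)^{k+1}=D_n^{\,1-(k+1)s(\gamma-2)_+}. \tag{3}$$
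Here $r_n$ is the estimation rate and $D_n$ is the corresponding dimension. Our main result is that, up to logarithmic factors, $\rho_n^*$ equals
$$\rho_n=r_n\,\max(1,I_n)^{-1/\max(4,\kappa)},\qquad\text{where }\ \kappa=(k+1)\gamma+k+\frac{k(3-k)}{2s}. \tag{4}$$
For $\gamma=\infty$ this reads $\rho_n=r_n$.

The mechanism is easiest to see for positivity with Laplace errors. Under the null, every observation has a convex density on the negative half-line. Each negative $f_i$ puts a concave corner there. These corners can be detected collectively even when no violation can be located.

For $k\ge1$, a violation involves $k+1$ design points and the positions of the singularities are unknown. We use a deconvolved $U$-statistic of order $k+1$, localised around a pilot estimator. The matching lower bound uses a prior with two scales. At the fine scale, random polynomials hide the violation from any $k$ observations. At the coarse scale, they reproduce the error of the pilot.

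The lower bound of [13] rests on the moment matching method of Lepski, Nemirovski and Spokoiny [14]. Later work along these lines, such as Blanchard *et al.* [4] on convex hypotheses and Han *et al.* [10] on $L_r$ norms, also assumes Gaussian noise. So do the results of Dümbgen and Spokoiny [6] and Baraud *et al.* [3] on local discrepancies. Grama and Nussbaum [9] reduce (1) to a Gaussian model when $s>1/2$ and $\sqrt p$ is regular enough relative to $s$. Their conditions exclude Laplace errors with $s\le1$.

The closest non-Gaussian work is that of Reiß and Wahl [16] on the Poisson analogue of exponential errors. For $s\le1$ they estimate functionals $\int\Phi(F)$ without bias and find the separation rate for a simple null hypothesis. Our case $k=0$, $\gamma=1$ is a regression counterpart of their results. Drees *et al.* [5] propose a test of monotonicity for one-sided errors. We know of no earlier minimax Euclidean separation rate for monotonicity or convexity with singular errors, or for positivity with Laplace errors.

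Besides moment matching, we borrow deconvolution kernels [8, 17], the median-of-means device [15], and an intermediate-point argument from property testing [7]. Classifying densities by their singularities goes back to [11].

Section 2 defines the test and Section 3 states the upper and lower bounds. Section 4 gives examples and deals with an unknown scale. All proofs are in Section 5.

## 2. The testing procedure

Let $\ell=\log n$. Fix a smooth function $\psi$ with values in $[0,1]$, equal to 1 on $[-5/4,5/4]$ and to 0 outside $[-7/4,7/4]$. Under (A), for $\phi\in C_c^\infty(\mathbb R^u)$, set
$$\mathcal D\phi(y)=(2\pi)^{-u}\int\frac{\hat\phi(\omega)\,e^{-\mathrm i\langle\omega,y\rangle}}{\prod_j\hat p(-\omega_j)}\,d\omega .$$
By Fubini's theorem,
$$E\,\mathcal D\phi(\theta_1+\varepsilon_1,\dots,\theta_u+\varepsilon_u)=\phi(\theta). \tag{5}$$
The two steps below are carried out for each dyadic $H\in[\ell^3/n,1/8]$, with $T=T(H)=(\ell^2/(nH))^{1/\bar\gamma}$.

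**First step: a confidence set and a pilot.** If $\gamma<2$, let $w_+=w_-=\mathcal D[\psi(\cdot/T)]$. If $\gamma\ge2$, let
$$w_\pm(y)=\frac{a(\pm2T)-\arctan y}{a(\pm2T)-a(\pm T)},\qquad a(\theta)=E\arctan(\theta+\varepsilon_1).$$

Cut $(0,1]$ into *cells* of length $H$. In each cell $J$, divide the odd indices into $\lceil\ell\rceil$ groups of nearly equal size. Let $P$ run over the polynomials of degree at most $k$ with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. The pair $(J,P)$ is *retained* if, for both signs, the average of $w_\pm(Y_i-P(x_i))$ exceeds $1/2$ in more than half of the groups of $J$.

Let $\mathcal R_H$ be the set of $\mathbf g\in\mathbb R^n$ such that, for every retained pair,
$$\min_{x_i\in J}\,(g_i-P(x_i))<2T\qquad\text{and}\qquad\max_{x_i\in J}\,(g_i-P(x_i))>-2T. \tag{6}$$

Let $\mathcal G_H$ be the set of continuous functions $G$ having a weak derivative $G^{(k)}$ with $|G^{(k)}(x)-G^{(k)}(y)|\le T/(2H^k)$ whenever $|x-y|\le H$. The pilot $\tilde F$ is any element of $\mathcal G_H$ whose vector of values $\tilde{\mathbf f}$ lies in $\mathcal R_H$. If there is none, we set $\tilde F=0$. The choice depends only on the finite set of retained pairs, so it is measurable.

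**Second step: counting violations.** This step is omitted if $\gamma=\infty$. Let $h\in[1/n,1]$ and $t\in[\ell^3/n,1]$ be dyadic, and put $m=nh$.

For $k=0$, let $\mathcal T_h=\{1,\dots,n\}$. For $k\ge1$, let $\mathcal T_h$ be the set of tuples $\tau=(i_0<\dots<i_k)$ of even indices whose gaps $x_{i_{j+1}}-x_{i_j}$ all lie in $[h/100,2h]$.

Given $\tau\in\mathcal T_h$ and $y\in\mathbb R^{k+1}$, let $\Lambda_j(y)$ be $h^j$ times the divided difference of $y_0,\dots,y_j$ at $x_{i_0},\dots,x_{i_j}$. Under the null, $\Lambda_k(\mathbf f_\tau)\ge0$. Put $T_k=t$ and $T_j=\max\{t,\ \ell T\min(1,h/H)^j\}$ for $j<k$. Define
$$\phi_\tau(y)=\psi\Big(3+\frac{\Lambda_k(y)}t\Big)\prod_{j<k}\psi\Big(\frac{\Lambda_j(y-\tilde{\mathbf f}_\tau)}{T_j}\Big),\qquad U=\sum_{\tau\in\mathcal T_h}\mathcal D\phi_\tau(\mathbf Y_\tau), \tag{7}$$
$$v=\sum_{u=1}^{k+1}n\,m^{2k+1-u}\,t^{-u(\gamma+1)}\prod_{j=k+1-u}^kT_j. \tag{8}$$

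The null hypothesis is rejected if $\mathcal R_H\cap\mathcal C_k=\emptyset$ for some $H$, or if $U>\ell^2\sqrt v$ for some $(H,h,t)$. The procedure involves neither $s$ nor $L$.

## 3. Performances of the test

### 3.1. Level and power of the test

**Theorem 1.** *Let $k\in\{0,1,2\}$. Assume (A) if $\gamma<\infty$; nothing is assumed on $p$ if $\gamma=\infty$. There is a constant $C$, depending only on $p$, $\gamma$ and $k$, such that*
$$\sup_{\mathbf f\in\mathcal C_k}P_{\mathbf f}(\text{reject})\le C/\log n .$$
*For every $s$ and $L$ there is a constant $b$ such that, for $n$ large enough, every $F\in H_s(L)$ with $d_n(\mathbf f,\mathcal C_k)\ge\rho_n(\log n)^b$ satisfies*
$$P_{\mathbf f}(\text{accept})\le C/\log n .$$

### 3.2. Minimax rates of testing

**Theorem 2.** *Let $k\in\{0,1,2\}$. Assume (B), or that $p$ has index $\infty$. For every $s$ and $L$ there is a constant $b$ such that $\rho_n^*\ge\rho_n(\log n)^{-b}$ for $n$ large enough. This remains true if the null hypothesis is restricted to $H_s(L)$.*

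**Corollary 1.** *If $p$ has index $\gamma\in[1,\infty]$, then $\rho_n^*=\rho_n(\log n)^{O(1)}$, and this rate is attained adaptively. It is polynomially smaller than $r_n$ if and only if*
$$(k+1)\,s\,(\gamma-2)<1 .$$

**Comments.**

- Up to logarithms, $r_n$ is the minimax estimation rate. The pilot attains it, by (11) below. The converse follows from Assouad's lemma and (B) applied to $\delta_\theta-\delta_0$.
- There are three regimes. If $I_n\le1$, testing is as hard as estimation. If $I_n>1$ and $\kappa\le4$, the hardest alternatives have rare violations of size $r_n$. If $I_n>1$ and $\kappa>4$, they have widespread violations of size $\rho_n\ll r_n$.
- For $\gamma>2$ the estimation rate is the Gaussian one and does not depend on $\gamma$. The testing rate still does, in the whole range $2<\gamma<2+1/((k+1)s)$.
- We do not determine the logarithmic factors. Nor do we cover $s\notin[k,k+1]$, or laws such as the uniform, for which (A) fails.

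## 4. Examples and extensions

### 4.1. Examples

Condition (B) holds for both signs if the following are all true:

- $|\hat p(\omega)|^2\le C(1+|\omega|)^{-\gamma-1}$;
- $p$ is bounded below on compact sets;
- for some $R$ and all $j\ge0$, $\int_{|y|>R}\sup_{|\theta|\le2\theta_0}p^{(j)}(y-\theta)^2\,p(y)^{-1}dy<\infty$.

Indeed, Plancherel's identity handles the integral over $|y|\le R$. For $|y|>R$, write $p*\nu(y)=\int\psi(\theta/\theta_0)p(y-\theta)d\nu(\theta)$ and use the duality between the Sobolev spaces of orders $\pm(\gamma+1)/2$.

The same argument applies to the exponential density on the half-line $\varsigma[0,\infty)$, since $p*\nu$ then vanishes on the other half-line. This law has index 1 (for $k=0$ it must be carried by the negative half-line).

For $0<a<2$, the density proportional to $e^{-|x|^a}$ has index $2a+1$. Its Fourier transform is a multiple of a symmetric stable density, which is positive and of exact order $|\omega|^{-1-a}$ at infinity.

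The Gaussian law, finite Gaussian mixtures and the Gumbel law have index $\infty$. These are the three laws simulated in [2].

Table 1. The exponent $\vartheta$ such that $\rho_n=n^{-\vartheta}$.

| Errors | Estimation | Positivity, $0<s\le1$ | Monotonicity, $1\le s\le2$ | Convexity, $2\le s\le3$ |
|---|---|---|---|---|
| Index $\infty$ | $\frac s{2s+1}$ | $\frac s{2s+1}$ | $\frac s{2s+1}$ | $\frac s{2s+1}$ |
| Laplace | $\frac s{2s+1}$ | $\frac{3s+1}{8s+4}$ | $\frac s{2s+1}$ | $\frac s{2s+1}$ |
| $a=1/2$ | $\frac s{2s+1}$ | $\frac{4s+1}{8s+4}$ | $\frac{s(5s+2)}{(2s+1)(5s+1)}$ | $\frac{s(8s+2)}{(2s+1)(8s+1)}$ |
| Exponential | $\frac s{s+1}$ | $\frac{4s+1}{4s+4}$ | $\frac{4s+1}{4s+4}$ | $\frac{s(5s+2)}{(s+1)(5s+1)}$ |

With exponential errors, the exponent for monotonicity is given by the formula found in [16] for a simple hypothesis. The exponent for convexity is strictly smaller than that formula.

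For $3/2\le a<2$ and $s<1/3$, positivity is tested at the rate $n^{-1/(2a+1)}$. The exponent is therefore discontinuous at the Gaussian law $a=2$.

### 4.2. Errors of unknown scale

For monotonicity and convexity, the scale can be estimated at no cost in the rate.

**Proposition 1.** *Let $k\in\{1,2\}$ and let the errors be $\sigma\varepsilon_i$, with $\sigma>0$ unknown. Assume (A), $E\varepsilon_1^4<\infty$ and $|\omega\hat p'(\omega)|\le C|\hat p(\omega)|$. There is a test, free of $\sigma$, $s$ and $L$, for which the conclusions of Theorem 1 hold for each $\sigma$, with $o(1)$ in place of $C/\log n$.*

For positivity, an elementary test obtains the Laplace gain and is valid for a nonparametric class of errors. For dyadic $t\in[1/n,1]$, let $N_j$ be the number of observations in $[-jt,-(j-1)t)$. Reject if
$$2N_2-N_1-N_3>\ell\sqrt{N_1+N_2+N_3}+\ell^2\quad\text{for some }t.$$
Reject also if, for some $m$, a run of $m$ consecutive observations contains more than $m/2+\sqrt{2m\ell}$ negative ones.

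**Proposition 2.** *Suppose that the errors are independent, and that each has median 0 and a density which is convex on $(-\infty,0)$. Then the size of this test on $\mathcal C_0$ is $O(1/n)$. For i.i.d. Laplace errors of any scale, there is $b$ such that its power tends to one uniformly over the $F\in H_s(L)$ with*
$$d_n(\mathbf f,\mathcal C_0)\ge(\log n)^b\max(\rho_n,r_n^{3/2}).$$

This rate beats $r_n$ for every $s<1$, and it is optimal for $s\ge1/3$.

## 5. Proofs

Throughout, $n$ is large and the constants $c,C$ may change from line to line. We write $A\lesssim B$ if $A\le\ell^CB$, and $A\approx B$ if $A\lesssim B\lesssim A$. For $k\ge1$, moments of $U$ are conditional on the observations of odd index. For $k=0$, $U$ does not involve the pilot and no conditioning is made.

### 5.1. Level of the test

Let $t\le1$, and let $\phi\in C_c^\infty(\mathbb R^u)$ have its derivatives of each order $j$ bounded by $C_jt^{-j}$. Condition (A) and Plancherel's identity give, for all $\theta\in\mathbb R^u$,
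$$E[\mathcal D\phi(\theta+\varepsilon)^2]\le\|p\|_\infty^u\|\mathcal D\phi\|_2^2\le Ct^{-u(\gamma+1)}\,\mathrm{vol}(\operatorname{supp}\phi). \tag{9}$$
We use the following lemma, proved at the end of this section.

**Lemma 1.** *For every $\mathbf f\in\mathbb R^n$ and every value of the pilot, $EU=\sum_\tau\phi_\tau(\mathbf f_\tau)$ and $\operatorname{Var}U\le Cv$.*

The mean of $w_\pm(\theta+\varepsilon_1)$ is at least 1 if $|\theta|\le T$, and at most 0 if $\pm\theta\ge2T$. Its variance is at most $CT^{-\bar\gamma}$ for all $\theta$. For $\gamma<2$, these facts follow from (5) and (9). For $\gamma\ge2$, they hold because $a'$ is continuous and positive.

Each group contains at least $c\ell T^{-\bar\gamma}$ indices, so each group average has variance at most $C/\ell$. Fix $H$, $J$, $P$ and a sign. The probability that at least half of the averages deviate from their means by more than $1/4$ is at most $2^{\lceil\ell\rceil}(C/\ell)^{\ell/2}$. This is smaller than any power of $1/n$, and there are only polynomially many choices.

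Hence there is an event $\mathcal E$, of probability at least $1-C/n$ and determined by the odd observations, on which, for all $H$, $J$ and $P$:

(i) if $|f_i-P(x_i)|\le T$ for all $x_i\in J$, then $(J,P)$ is retained;

(ii) if $(J,P)$ is retained, then $\mathbf f$ satisfies (6).

In particular, $\mathbf f\in\mathcal R_H$ on $\mathcal E$.

If $\mathbf f\in\mathcal C_k$, the first step does not reject on $\mathcal E$. Moreover $\phi_\tau(\mathbf f_\tau)=0$ for all $\tau$. By Lemma 1 and Chebyshev's inequality, each of the $O(\ell^3)$ statistics $U$ exceeds its threshold with probability at most $C\ell^{-4}$. This proves the first part of Theorem 1.

*Proof of Lemma 1.* The mean is given by (5). For the variance, let $S$ be a set of $u\ge1$ indices of $\tau$. By Fubini's theorem,
$$E[\mathcal D\phi_\tau(\mathbf Y_\tau)\mid\mathbf Y_S]=\mathcal D\phi_{\tau,S}(\mathbf Y_S),$$
where $\phi_{\tau,S}$ is $\phi_\tau$ with the other coordinates frozen at the values $f_i$.

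Consider the linear map $y_S\mapsto(\Lambda_j(y))_{j>k-u}$, with the other coordinates of $y$ set to 0. It is injective. Indeed, if the image vanishes, the polynomial interpolating $y$ has degree at most $k-u$ and has $k+1-u$ zeros.

The determinant of this map depends continuously on the gaps divided by $h$, which range over a compact set. It is therefore bounded away from 0. Consequently the support of $\phi_{\tau,S}$ has volume at most $C\prod_{j>k-u}T_j$.

Since every $T_j\ge t$, (9) applies. Two terms of $U$ that share exactly $u$ indices thus have covariance at most $Ct^{-u(\gamma+1)}\prod_{j>k-u}T_j$. There are at most $Cnm^{2k+1-u}$ such pairs, and terms with no common index are independent. ∎

### 5.2. The power of the test

Let $F\in H_s(L)$, and let $H$ be the largest dyadic number with $4LH^s\le T(H)$. Then $H\approx1/D_n$, $T\approx r_n$, and $F\in\mathcal G_H$ by (2).

On each cell, a rounded Taylor polynomial $P$ is within $T$ of $F$. By (i), it is retained on $\mathcal E$. So on $\mathcal E$ every $\mathbf g\in\mathcal R_H$ has the following property:
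$$\text{each cell contains points } x_i,\ x_j \text{ with }\ g_i<f_i+3T\ \text{ and }\ g_j>f_j-3T. \tag{10}$$

On $\mathcal E$, the function $F$ is a candidate for the pilot, so $\tilde{\mathbf f}$ satisfies (10). By continuity, $|\tilde F-F|\le3T$ somewhere in each cell.

On five consecutive cells, $\tilde F-F$ differs from a Taylor polynomial of degree $k$ by a function whose $j$-th derivative is at most $CT/H^j$, for $j\le k$. That polynomial is bounded by $CT$ at three points that are at least $H$ apart. Lagrange's formula then gives
$$\|\tilde F^{(j)}-F^{(j)}\|_\infty\le CT/H^j,\qquad j\le k. \tag{11}$$
Hence, on $\mathcal E$, the product over $j<k$ in (7) equals 1 at $y=\mathbf f_\tau$.

For $\tau\in\mathcal T_h$ put $V_\tau=(-\Lambda_k(\mathbf f_\tau))_+$. Let $N(h,t)$ be the number of $\tau\in\mathcal T_h$ with $V_\tau\in[2t,4t]$. We have just shown that $EU\ge N(h,t)$ on $\mathcal E$.

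If no element of $\mathcal C_k$ satisfies (10), the test rejects on $\mathcal E$. If $N(h,t)>2\ell^2\sqrt v$ for some $(h,t)$, it rejects with probability at least $1-C\ell^{-4}$. Both conditions are deterministic. It therefore suffices to prove $d_n(\mathbf f,\mathcal C_k)\lesssim\rho_n$ when some $\mathbf g\in\mathcal C_k$ satisfies (10) and, if $\gamma<\infty$,
$$N(h,t)\le2\ell^2\sqrt v\quad\text{for all }(h,t). \tag{12}$$
We need two lemmas, whose proofs are postponed.

**Lemma 2.** *If $F\in\mathcal G_H$ and some $\mathbf g\in\mathcal C_k$ satisfies (10), then $V_\tau\le CT$ for all $h$ and all $\tau\in\mathcal T_h$.*

**Lemma 3.** *For every $F\in H_s(L)$,*
$$d_n^2(\mathbf f,\mathcal C_k)\le\frac C{n^2}+C\sum_h\frac1{n(nh)^k}\sum_{\tau\in\mathcal T_h}V_\tau^2\,\mathbf 1\{V_\tau\le Ch^s\}.$$

Since $|\mathcal T_h|\le Cnm^k$, the two lemmas give $d_n(\mathbf f,\mathcal C_k)\lesssim r_n$. This settles the case $\gamma=\infty$.

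For $\gamma<\infty$, sort the $V_\tau\ge4\ell^3/n$ dyadically and use (12). This yields
$$d_n^2(\mathbf f,\mathcal C_k)\lesssim n^{-2}+\max_{(h,t):\ t\le C\min(T,h^s)}t^2\min(1,\sqrt{\bar v}),$$
where
$$\bar v=\frac v{(nm^k)^2}=\sum_{u=1}^{k+1}h\prod_{j>k-u}\frac{T_j}{nh\,t^{\gamma+1}}.$$

For $h\ge H$, the $T_j$ do not depend on $h$ and $\bar v$ is nonincreasing in $h$. Since $T\le CH^s$, we may assume that $h\le H$.

Put $z=t/T\le C$, so that $h/H\ge cz^{1/s}$. As $j<k\le s$, we have $T_j\approx T(h/H)^j$ for $j<k$. Each factor of the product above is at least $c/(nHT^\gamma)\ge c\ell^{-2}$. So the term $u=k+1$ dominates up to logarithms, and
$$\bar v\lesssim\frac{h}{(nht^\gamma)^{k+1}}\Big(\frac Tt\Big)^k\Big(\frac hH\Big)^{k(k-1)/2}\approx\frac{z^{-(k+1)\gamma-k}}{I_n}\Big(\frac Hh\Big)^{k(3-k)/2}\lesssim\frac1{I_nz^\kappa}.$$

If $I_n\le1$, the bound $r_n$ is already the claim. Otherwise let $\bar\kappa=\max(4,\kappa)$. Since $\min(1,\sqrt{\bar v})\le\bar v^{2/\bar\kappa}$,
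$$t^2\min(1,\sqrt{\bar v})\lesssim r_n^2\,z^{2-2\kappa/\bar\kappa}I_n^{-2/\bar\kappa}\le C\rho_n^2 .$$
Finally $\rho_n\ge n^{-(4s+1)/(4s+4)}$, so the term $n^{-2}$ is negligible. Theorem 1 follows. ∎

*Proof of Lemma 2.* For $k=0$, each cell contains a point where $F>-3T$, so $F\ge-4T$.

Let $k\ge1$. Take five consecutive cells containing a given point $x$. By (10), we can choose $k+1$ design points in non-adjacent cells at which the divided difference of $\mathbf g-\mathbf f$ is at most $CT/H^k$. The divided difference of $\mathbf g$ is nonnegative. That of $F$, multiplied by $k!$, is an average of $F^{(k)}$, and so is at most $F^{(k)}(x)+3T/H^k$. Therefore
$$F^{(k)}\ge-CT/H^k\quad\text{on }[0,1].$$

Let $k=1$ and $x<y$. If $y-x\le4H$, then $F(x)-F(y)\le CT$. Otherwise choose $x_j\in[x,x+2H]$ and $x_i\in[y-2H,y]$ as in (10). Then
$$F(x)-F(y)\le f_j-f_i+CT\le g_j-g_i+CT\le CT.$$

Let $k=2$ and $x<z$. Subtracting the same affine function from $F$ and $\mathbf g$, we may assume that $F(x)=F(z)=0$. It suffices to show that $M=\max_{[x,z]}F\le CT$.

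Suppose that $M>0$ is attained at $y$. Then $F'(y)=0$, so $F\ge M-CT$ within distance $8H$ of $y$. If $x$ or $z$ is that close to $y$, we are done.

Otherwise, compare $F$ with its chords on $[x,x+4H]$ and $[z-4H,z]$. This gives $F\le M/2+CT$ on $[x,x+2H]$ and on $[z-2H,z]$. By (10), $\mathbf g\le M/2+CT$ at a point of each of these two intervals, while $\mathbf g\ge M-CT$ at a point between them. The convexity of $\mathbf g$ gives $M\le CT$. ∎

*Proof of Lemma 3.* For $k=0$ the term $h=1$ suffices. Let $k\ge1$.

For dyadic $h\le1$, call *$h$-tuple* any $\mathbf z=(z_0<\dots<z_k)$ in $[0,1]$ with gaps in $[h/64,h]$. Write $[\mathbf z]F$ for the divided difference, and put $V_h(\mathbf z)=(-h^k[\mathbf z]F)_+$.

Let $W_h(x)$ be $h^{-k}$ times the integral of $V_h$ over the $h$-tuples having $x$ as one of their points. The integral is with respect to Lebesgue measure on the other $k$ points. Since $V_h\le Lh^k$, the maximum $W(x)=\max_hW_h(x)$ exists.

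*Step 1: some $\mathbf g\in\mathcal C_k$ satisfies $|f_i-g_i|\le CW(x_i)$ for all $i$.*

Let $k=1$ and $x<y$. Write $F(x)-F(y)=(F(x)-F(u))+(F(u)-F(y))$ and average over $u$ in the middle third of $[x,y]$. This gives $F(x)-F(y)\le CW(x)+CW(y)$. We may then take $g_j=\max_{i\le j}(f_i-CW(x_i))$.

Let $k=2$, and write $S(x,y)$ for the slope of $F$ between $x$ and $y$. Consider a random triple with one point fixed at $x$ and both gaps in $[a,32a]$, whose other two points have a joint density at most $C/a^2$. By the definition of $W$,
$$E\,(S(z_0,z_1)-S(z_1,z_2))_+\le CW(x)/a .$$
Either slope may be replaced by $S(z_0,z_2)$, which lies between the two.

Let $\xi,\xi'$ be independent and uniform on $[1,2]$, and put $S^\pm(x,a)=E\,S(x,x\pm a\xi)$. Whenever the points involved lie in $[0,1]$, the following hold.

(a) $S^-(x,4a)\le S^+(x,a)+CW(x)/a$. This follows from the triple $(x-4a\xi,\,x,\,x+a\xi')$.

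(b) $S^+(x,a)\le S^+(x,a')+CW(x)/a$ for $a'\ge4a$. For $a'\le16a$, use the triple $(x,\,x+a\xi,\,x+a'\xi')$. In general, iterate and sum a geometric series.

(c) For $b=z-x>0$,
$$S^+(x,b/8)-C\frac{W(x)+W(z)}b\le S(x,z)\le S^-(z,b/8)+C\frac{W(x)+W(z)}b .$$
To see this, put $u=x+b\xi/8$ and $u'=z-b\xi'/8$. The slope $S(x,z)$ is a convex combination of $S(x,u)$, $S(u,u')$ and $S(u',z)$. Now use the triples $(x,u,u')$ and $(u,u',z)$.

Take $x<y<z$ with $a=y-x\le b=z-y$; the other case follows by reflection. Apply (c), (a), (b) and (c) along the chain
$$S(x,y),\quad S^-(y,a/8),\quad S^+(y,a/32),\quad S^+(y,b/8),\quad S(y,z).$$
We obtain $S(x,y)-S(y,z)\le C(W(x)+W(y))/a+CW(z)/b$. Multiplying by $ab/(a+b)$ gives
$$(F-CW)(y)\le\frac b{a+b}(F+CW)(x)+\frac a{a+b}(F+CW)(z).$$
We may therefore take for $\mathbf g$ the greatest convex minorant of the sequence $f_i+CW(x_i)$.

*Step 2: if $W_h(x)=W(x)$, then every $h$-tuple containing $x$ has $V_h\le Ah^s$, for some constant $A$.*

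Let $M$ be a large power of 2, and let $A$ be large compared with $M$ and $L$. Suppose that $V_h(\mathbf z)>Ah^s$ for such a tuple. Then $h^s\le L/A$, so $Mh\le1/4$.

The number $a=-k![\mathbf z]F$ exceeds $Ah^{s-k}$ and is an average of $-F^{(k)}$ near $x$. By (2), $-F^{(k)}\in[a/2,2a]$ within distance $2Mh$ of $x$. Hence $W_h(x)\le Cah^k$ and $W_{Mh}(x)\ge ca(Mh)^k$, with absolute constants $c$ and $C$. For $M$ large, this contradicts the maximality of $W_h(x)$.

*Step 3: discretisation.*

Let $W(x_i)=W_h(x_i)$. If $h<1000/n$, then $W(x_i)\le C/n$.

Otherwise, round the points of each $h$-tuple $\mathbf z$ containing $x_i$ to the nearest design points of even index. This gives some $\tau\in\mathcal T_h$ containing an index within 1 of $i$, which we denote by $\tau\sim i$. Each $\tau$ arises from a set of tuples of measure at most $Cn^{-k}$.

Since $F$ is Lipschitz and the gaps are comparable to $h$, we have $|V_h(\mathbf z)-V_\tau|\le C/n$. By Step 2, either $V_h(\mathbf z)\le C/n$, or both $V_h(\mathbf z)\le2V_\tau$ and $V_\tau\le2Ah^s$. The Cauchy–Schwarz inequality gives
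$$W(x_i)^2\le Cn^{-2}+C(nh)^{-k}\sum_{\tau\sim i}V_\tau^2\,\mathbf 1\{V_\tau\le2Ah^s\}.$$
Bound the last term by its sum over all $h$, average over $i$, and use Step 1. ∎

### 5.3. Proof of Theorem 2

If the index is infinite, we apply the proof with a finite $\gamma\ge2+1/s$. Let $K=\lceil\ell^3\rceil$.

**Three laws on the line.** By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $K$ satisfies $|P(-K^{-2})|\le e^2\sup_{[0,1]}|P|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,1]$, of total variation at most $e^2$, with $\int P\,d\nu=P(-K^{-2})$ for all such $P$.

Normalise $\nu_+$ and $\nu_-+\delta_{-K^{-2}}$, and contract them by the factor $K^{-2}$. We obtain laws $G_0$ on $[0,K^{-2}]$ and $G_1$ on $[-K^{-2},K^{-2}]$ with the same first $K$ moments, and with $G_1(\{-K^{-4}\})\ge e^{-2}$. This is the construction used in [4, 13].

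Let $Z$ be the law of the mean of $K$ independent uniform variables on $[-1,1]$. Then
$$|\hat G_1(\xi)-\hat G_0(\xi)|\le2^{1-K}\ \text{ for }|\xi|\le K^3/8,\qquad|\hat Z(\xi)|\le2^{-K}\ \text{ for }|\xi|\ge2K. \tag{13}$$

**The priors.** For a large constant $b_0$, choose
$$(z,q)=\begin{cases}(1,\ \ell^{-b_0})&\text{if }I_n\le1,\\ (1,\ \ell^{-b_0}I_n^{-1/2})&\text{if }I_n>1,\ \kappa\le4,\\ (I_n^{-1/\kappa},\ \ell^{-b_0})&\text{if }I_n>1,\ \kappa>4.\end{cases}$$
In all three cases, $q^2I_nz^\kappa\le\ell^{-2b_0}$ and $qz^2r_n^2\approx\rho_n^2$.

Let $N=\lceil\ell D_n\rceil$. Let $N'=1$ if $k=0$, and $N'=\lceil z^{-1/s}\rceil$ otherwise. For a small constant $c_0$, we set in this section
$$H=\frac1{4N},\qquad h=\frac H{2N'},\qquad T=c_0H^s,\qquad t=4^{-s}zT\le c_0h^s .$$
Both $m=nh$ and $qN$ tend to infinity.

Cut $(0,1]$ into $N$ *large blocks* of length $4H$. In a large block, let $X=(x-\text{centre})/H$. Cut the part $|X|\le1$ into $N'$ *small blocks* of length $4h$, indexed by $b$, with coordinates $u_b=(x-\text{centre})/h$. Define
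$$\Pi(x)=T\psi(X)\Big(10\varsigma+\sum_{j<k}\zeta_jX^j\Big)+t\sum_b\psi(u_b)\Big(\theta_bu_b^k+\sum_{j<k}\zeta_{b,j}u_b^j\Big). \tag{14}$$
All the coefficients are independent. The $\zeta$'s have law $Z$. Under prior $\iota\in\{0,1\}$, the $\theta_b$ have law $G_\iota$. Note that $0\le\varsigma\Pi\le20T$.

Each large block is *active* with probability $q$, independently of the others. The function $F$ is a deterministic function $B$, plus an independent copy of $\Pi$ on each active block.

For $k=0$ we take $B=10T$. For $k\ge1$, let $\psi_1\ge0$ be smooth, supported in $\{1<|u|<2\}$, and at least 1 on the support of $\psi'$. We define $B$ by $B^{(j)}(0)=0$ for $j<k$ and, on each large block,
$$B^{(k)}=C_1TH^{-k}\psi_1(X)+C_1th^{-k}\sum_b\psi_1(u_b).$$
For $C_1$ large, this dominates all the terms of $\Pi^{(k)}$ that contain a derivative of $\psi$.

Thus $F^{(k)}\ge0$ under prior 0. This also holds for $k=0$, because then $\varsigma=-1$. The bumps at each of the two scales have disjoint supports, so $F\in H_s(L)$ under both priors if $c_0$ is small.

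In an active block, $F^{(k)}=k!\,\theta_bth^{-k}$ on $\{|u_b|\le1\}$. Suppose that $\theta_b=-K^{-4}$, and let $\mathbf g\in\mathcal C_k$. At least $cm$ of the $k$-th differences of $\mathbf g-\mathbf f$ with step $\lfloor m/2\rfloor$ are then larger than $ctK^{-4}$. So this small block contributes at least $cmt^2K^{-8}$ to $\sum_i(g_i-f_i)^2$.

Under prior 1, since $qN\to\infty$, there are at least $cqNN'$ such small blocks with probability tending to one. On that event,
$$d_n^2(\mathbf f,\mathcal C_k)\ge cqt^2K^{-8}\approx\rho_n^2 .$$

**Distance between the mixtures.** It remains to show that the two marginal laws of $\mathbf Y$ merge in total variation.

Subtract $B$ from the data. The large blocks are then independent. In one of them the density is $(1-q)Q+qQ_\iota$, where $Q$ is the density of the noise and $Q_\iota$ is that of $\Pi$ plus noise. The $\chi^2$ divergence between these two densities is at most $2q^2\Delta$, where $\Delta=\int(Q_1-Q_0)^2/Q$.

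We shall prove that, uniformly over the large blocks and with constants independent of $b_0$,
$$N\Delta\lesssim I_nz^\kappa+n^{-1}. \tag{15}$$
For $b_0$ large, the $\chi^2$ divergence between the two product laws then tends to 0, which proves the theorem.

The next lemma, proved below, reduces (15) to a computation with characteristic functions.

**Lemma 4.** *There is an even measure $\mu$ of mass at most $C\ell T^{\bar\gamma}$, having a density at most $C|\omega|^{-\gamma-1}$ on $\{|\omega|>K/T\}$, such that every finite signed measure $\nu$ on $\varsigma[0,20T]$ satisfies*
$$\int\frac{(p*\nu)^2}p\le\int|\hat\nu|^2\,d(\delta_0+\mu).$$

The lemma says that the kernel $\int p(y-\theta)p(y-\theta')p(y)^{-1}dy$ is dominated, in the positive semidefinite order, by the kernel $\int e^{\mathrm i\omega(\theta-\theta')}d(\delta_0+\mu)(\omega)$. Both kernels are continuous and positive semidefinite. By Schur's product theorem, the domination passes to their tensor powers.

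Let $M\le4nH+1$ be the number of design points in the large block. Our choice of $N$ gives $M\mu(\mathbb R)\le1$. Therefore
$$\Delta\le e\,E|\Phi_1(\Omega)-\Phi_0(\Omega)|^2 .$$
Here $\Phi_\iota$ is the characteristic function of $(\Pi(x_i))_i$ under prior $\iota$, and the $\Omega_i$ are i.i.d. with law proportional to $\delta_0+\mu$.

Put
$$A_j=\sum_i\Omega_i\,[\psi(X)X^j](x_i),\qquad A_{b,j}=\sum_i\Omega_i\,[\psi(u_b)u_b^j](x_i).$$
Up to a common factor of modulus one,
$$\Phi_\iota(\Omega)=\prod_{j<k}\hat Z(TA_j)\prod_b\Big[\hat G_\iota(tA_{b,k})\prod_{j<k}\hat Z(tA_{b,j})\Big].$$

Call an index $i$ *high* if $|\Omega_i|>K/t$. We claim that $|\Phi_1-\Phi_0|\le N'2^{1-K}$ outside the following two events:

- $\mathcal A$: more than $K$ of the $\Omega_i$ are nonzero;
- $\mathcal B$: some small block contains $k+1$ high indices, and $|A_j|\le2K/T$ for all $j<k$.

If $T|A_j|>2K$ or $t|A_{b,j}|>2K$ for some $j<k$ and some $b$, the claim follows from the bound on $\hat Z$ in (13).

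Otherwise, outside $\mathcal B$, each small block $b$ has at most $k$ high indices. Choose a monic polynomial $u^k+\sum_{j<k}a_ju^j$, with all its roots in $[-2,2]$, that vanishes at the corresponding values of $u_b$. The high indices do not contribute to $A_{b,k}+\sum_{j<k}a_jA_{b,j}$. Outside $\mathcal A$, this sum is therefore at most $16K^2/t$ in absolute value.

Since $|a_j|\le4$, we get $t|A_{b,k}|\le16K^2+16K\le K^3/8$ for all $b$. The claim now follows from the first bound in (13).

We have $P(\mathcal A)\le1/K!$. To bound $P(\mathcal B)$, note that an index is high with probability at most $Ct^\gamma$, and that $\Omega_i$ has density at most $Ct^{\gamma+1}$ on the high range. Fix $i_0<\dots<i_k$ in one small block, where $\psi(X)=1$. We bound the probability that these indices are all high and that $|A_j|\le2K/T$ for all $j<k$.

- For $k=0$, it is at most $Ct^\gamma$.
- For $k=1$, given the other coordinates, $\Omega_{i_0}$ is confined to an interval of length $4K/T$. The probability is at most $CKt^{2\gamma+1}/T$.
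- For $k=2$, given the other coordinates, $(\Omega_{i_0},\Omega_{i_2})$ is confined to a parallelogram of area $(4K/T)^2nH/(i_2-i_0)$. The probability is at most $CK^2t^{3\gamma+2}T^{-2}nH/(i_2-i_0)$.

In the last case, the sum of $1/(i_2-i_0)$ over the triples of a small block is at most $Cm^2$. In all three cases, the union bound gives
$$NP(\mathcal B)\lesssim\frac{(mt^\gamma)^{k+1}}h\Big(\frac tT\Big)^k\Big(\frac Hh\Big)^{k(k-1)/2}\approx I_nz^\kappa .$$
The terms $N'2^{1-K}$ and $1/K!$ are smaller than any power of $1/n$. This proves (15) and Theorem 2. ∎

*Proof of Lemma 4.* By orthogonality and (B) applied to $\nu-\hat\nu(0)\delta_0$,
$$\int\frac{(p*\nu)^2}p\le\hat\nu(0)^2+C\int|\hat\nu(\omega)-\hat\nu(0)|^2(1+|\omega|)^{-\gamma-1}d\omega .$$
The range $|\omega|>1/T$ is covered by giving $\mu$ the density $C|\omega|^{-\gamma-1}$ there and an atom $CT^\gamma$ at 0.

The range $|\omega|\le1/T$ contributes at most $C\ell T^{\bar\gamma-2}\sup_{|\xi|\le1/T}|\hat\nu'(\xi)|^2$.

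Choose a compactly supported function $\varphi$ of Gevrey class 2 with $\varphi(u)=u$ on $[-20,20]$. It satisfies $|\hat\varphi(y)|\le Ce^{-c\sqrt{|y|}}$, and
$$\hat\nu'(\xi)=\frac{\mathrm iT}{2\pi}\int\hat\varphi(y)\,\hat\nu(\xi-y/T)\,dy .$$
For $|\xi|\le1/T$, the Cauchy–Schwarz inequality gives
$$|\hat\nu'(\xi)|^2\le CT^3\int e^{-c\sqrt{T|\omega|}}\,|\hat\nu(\omega)|^2d\omega.$$

So it suffices to add to $\mu$ the density $C\ell T^{\bar\gamma+1}e^{-c\sqrt{T|\omega|}}$, whose mass is $C\ell T^{\bar\gamma}$. For $T|\omega|>K$, this density is smaller than $|\omega|^{-\gamma-1}$, because $\log(1/T)=O(\ell)$ and $\sqrt K\ge\ell^{3/2}$. ∎

### 5.4. Proof of Proposition 1

Let $\eta=\sqrt{\ell/n}$. Let $\tilde\sigma$ be the square root of $\sum_i(Y_{i+1}-Y_i)^2/(2n\operatorname{Var}\varepsilon_1)$, rounded up to a multiple of $\eta$. We accept if $\max_i|Y_i|>n^{1/4}$. Otherwise we apply the test of Section 2 to $\mathbf Y/\tilde\sigma$.

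We have $\max_i|\varepsilon_i|=o_P(n^{1/4})$. So the first rule accepts with probability tending to one if $\max_i|f_i|>2n^{1/4}$, and with probability tending to zero on $H_s(L)$.

For all other $\mathbf f\in\mathcal C_k$, and on $H_s(L)$, we have $\sum_i|f_{i+1}-f_i|\le8n^{1/4}$. The unrounded estimator is then $\sigma+O_P(n^{-1/2})$, uniformly. Hence, with probability tending to one, $\tilde\sigma$ is one of at most five deterministic values within $2\eta$ of $\sigma$.

It is thus enough to check that Sections 5.1 and 5.2 remain valid for errors $\lambda\varepsilon_i$ with $|\lambda-1|\le C\eta$. By assumption, $|\hat p(\lambda\omega)/\hat p(\omega)-1|\le C\eta$ for all $\omega$.

The means of $w_\pm$ change by $O(\eta)$ if $\gamma<2$, and by $O(\eta/T)$ if $\gamma\ge2$. Both changes tend to zero. The variance bounds are unchanged, so (i) and (ii) still hold.

Each $\phi_\tau$ is a fixed function composed with an invertible affine map whose linear part has norm at most $C/t$. Hence
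$$\int|\hat\phi_\tau(\omega)|(1+|\omega|)^a\,d\omega\le C_at^{-a}\qquad\text{for }a\ge0.$$
So $EU$ changes by at most $C\eta nm^k\le C\sqrt{\ell v}$. This is negligible compared with the threshold.

In the proof of Lemma 1, the conditional expectation given $u\le k$ observations now has a remainder term.

- For $u=1$, the square of the remainder is at most $C\eta^2t^{-\gamma-1}\le Ct^{-\gamma}$.
- For $u=k=2$, apply Plancherel's identity in the two retained variables. In the third, apply the Cauchy–Schwarz inequality with weight $1+t^2\omega^2$. The squared $L^2$ norm of the remainder is at most $C\eta^2t^{-1}t^{-2(\gamma+1)}T_0T_1T_2$, and $\eta^2T_0/t\le1$.

So $\operatorname{Var}U\le Cv$ still holds. ∎

### 5.5. Proof of Proposition 2

Under the null, $P(Y_i<0)\le1/2$. By Hoeffding's inequality, the rule based on runs rejects with probability at most $n^{-2}$.

With Laplace errors and $F\in H_s(L)$, consider a run of length of order $r_n^{-2}$ near the minimum of $F$. The same inequality shows that this rule rejects with probability tending to one unless $F\ge-C\sqrt\ell\,r_n$.

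Let $S=2N_2-N_1-N_3$ and $N=N_1+N_2+N_3$. By Bernstein's inequality, with probability $1-O(1/n)$ and for all $t$,
$$|S-ES|\le C\sqrt{\ell\,EN}+C\ell,\qquad|N-EN|\le EN/2+C\ell .$$
Under the null, the convexity of the densities gives $ES\le0$. This proves the bound on the size.

Write $S=-\sum_i\varphi_t''(Y_i)$, where $\varphi_t$ is a quadratic spline supported on $[-3t,0]$. It satisfies $0\le\varphi_t\le t^2$, and $\varphi_t\ge t^2/2$ on $[-2t,-t]$.

The Laplace density of scale $\sigma$ satisfies $\sigma^2p''=p-\delta_0$. Therefore
$$\sigma^2ES=\sum_i\big(\varphi_t(f_i)-E\varphi_t(Y_i)\big)\ge\frac{t^2}2\,\#\{i:\ -2t\le f_i\le-t\}-Cnt^3 .$$
Also $EN\le Cnt$. So the test rejects with probability tending to one unless, for all $t$,
$$\frac{t^2}n\,\#\{i:\ -2t\le f_i\le-t\}\lesssim t^3+\sqrt{t/n}.$$
Summing over the dyadic $t\in[1/n,\,C\sqrt\ell\,r_n]$ gives
$$d_n^2(\mathbf f,\mathcal C_0)\lesssim r_n^3+\sqrt{r_n/n}=r_n^3+\rho_n^2 .\qquad∎$$
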